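# Bit-Width Requirements of Plain and Constrained Zonotopic Analysis of Quantization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized ReLU network can be accurate even though a verifier cannot prove it. We determine how many bits zonotopic verification requires when the network itself may be chosen freely. We consider analyses that cover the whole input cube without splitting and relax each neuron by lines in one plane, with inputs, parameters and activations quantized at a common bit-width. To approximate an arbitrary $1$-Lipschitz function of $d$ variables within $\varepsilon$, with certified quantization error at most $\varepsilon$, plain zonotopes need $\Theta(d\log(1/\varepsilon))$ bits, however large the network. Constrained zonotopes need only $\Theta(\log(d/\varepsilon))$ bits, using exponentially large networks. When size is also limited, constrained zonotopes have exactly the power of comparator circuits: a family of Boolean functions has polynomial-size networks certified at $O(\log d)$ bits if and only if it has polynomial-size comparator circuits.

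## Introduction

Quantization error verification bounds the difference between a network and its fixed-point implementation over a region of inputs. Exact verification of quantized networks is intractable in the worst case (Henzinger, Lechner, and Žikelić 2021; Alsmann, Lange, and Sälzer 2026), so tools such as QEBVerif (Zhang, Song, and Sun 2023) begin with a convex relaxation.

Debbas, Goubault, and Putot (2026) developed two such relaxations, based on plain and on constrained zonotopes. They proved that their round-clamp transformers are optimal for a single neuron. On ACAS Xu, the constraints shrink their bounds by about a third, and at large radii additional bits barely help either domain. Their analysis propagates the two networks separately, so its error interval is at least as long as the output range. Differential verification avoids this loss by tracking the difference between corresponding neurons (Paulsen et al. 2020; Teuber et al. 2025).

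This leaves open what the two domains can achieve at best. Suppose that the analysis is differential, its transformers are chosen optimally, and the network is designed to be verifiable. How many bits are then needed, and how much can constraints save? We show that the saving can be exponential, and we identify the model of computation that corresponds to the constrained domain.

The closest earlier results concern bounds on the output of one network. Baader, Mirman, and Vechev (2020) proved that intervals already suffice for certified universal approximation. Mirman, Baader, and Vechev (2022) and Baader et al. (2024) studied which functions can be analyzed exactly. Zhang et al. (2022) used Boolean functions to limit norm-bounded Lipschitz architectures. These works do not determine the precision needed to certify quantization. Our constructions also use ideas from amortized and catalytic computation (Potechin 2017; Robere and Zuiddam 2021; Cook and Mertz 2024).

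**Contributions.** For the per-neuron certificates of Definition 1, which cover the whole cube and account for input rounding, we prove three results. (1) Deliberately biased quantization makes every comparator circuit certifiable with only polynomial error growth (Proposition 1). (2) Conversely, every network with a constrained certificate is approximated by a comparator circuit of size polynomial in its own size and in the number of quantization levels (Theorem 1). (3) For networks of unrestricted size, certified approximation of $1$-Lipschitz functions takes $\Theta(\log(d/\varepsilon))$ bits with constraints and $\Theta(d\log(1/\varepsilon))$ bits without them (Theorem 2). The proofs are in Appendices A–D and use no complexity assumptions.

## Background

### Neural Network Quantization

**Networks.** A network $\mathcal N$ has inputs $1,\dots,d$, then $n$ neurons in topological order, and finally an output node $o$. On $x\in[0,1]^d$, we set $h_j=x_j$ for inputs and
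$$a_i=b_i+\sum_{j<i}w_{ij}h_j,\qquad h_i=\mathrm{ReLU}(a_i),\qquad \mathcal N(x)=a_o .$$
We write $[l_i,u_i]$ for the exact range of $a_i(x)$. Our lower bounds allow skip connections, and our constructions use ordinary layered networks.

**Quantization.** Fix a bit-width $Q\ge5$ with $Q-2$ fractional bits, and let $\delta=2^{2-Q}$. The quantized network $\widehat{\mathcal N}$ rounds inputs, weights and biases to the nearest multiple of $\delta$. It clamps weights and biases to $[-2,2-\delta]$, and replaces ReLU by
$$\rho(y)=\mathrm{clamp}(\delta\lfloor y/\delta\rceil,\,0,\,4-\delta).$$
Its parameters and values carry hats.

### Abstract Interpretation

**Zonotopes.** A plain zonotope transformer encloses a neuron between two parallel lines and represents their gap by a fresh noise symbol. A constrained zonotope may add further inequalities (Scott et al. 2016; Lemesle, Lehmann, and Le Gall 2024). We describe both through the linear programs that they define.

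**Variables.** The vectors $h,\tilde h\in\mathbb R^{d+n}$ stand for the real and quantized activations. Put
$$a_i=b_i+\sum_{j<i}w_{ij}h_j,\qquad \tilde a_i=\hat b_i+\sum_{j<i}\hat w_{ij}\tilde h_j,\qquad t_i=\tilde a_i-a_i .$$
For an input, put $z_j=\tilde h_j-h_j$. For a neuron, the analysis chooses constants $\kappa_i,\kappa_i'$, and we put
$$z_i=\tilde h_i-\kappa_ia_i-\kappa_i'h_i,\qquad \chi_i(a)=\kappa_ia+\kappa_i'\,\mathrm{ReLU}(a).$$
The default choice is the difference $z_i=\tilde h_i-h_i$.

**Definition 1 (Certificates).** A *constrained certificate* consists of these constants, a polytope $\Omega$ containing every real activation vector $h(x)$, and, for each neuron, finite nonempty sets of affine functions $L$ (lower lines) and $U$ (upper lines).

Let $\mathcal P_i$ be the polyhedron defined by $h\in\Omega$, by $|z_j|\le\delta/2$ for inputs, and by $L(t_j)\le z_j\le U(t_j)$ for all lines of all neurons $j<i$. Let $[\alpha_i,\beta_i]$ be the range of $t_i$ on $\mathcal P_i$, and let $W_i=\beta_i-\alpha_i$.

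For each neuron $i$, we require a function $\rho_i:\mathbb R\to\mathbb R$ that agrees with $\rho$ on all reachable values $\hat a_i(x)$, such that all lines of $i$ satisfy
$$L(t)\le\rho_i(a+t)-\chi_i(a)\le U(t)\qquad\text{for } a\in[l_i,u_i],\ t\in[\alpha_i,\beta_i].\tag{V}$$
The *error* of the certificate is $\max(|\alpha_o|,|\beta_o|)$. The certificate is *plain* if each neuron has one lower and one upper line, and these are parallel.

By induction, $(h(x),\hat h(x))$ belongs to every $\mathcal P_i$. The error therefore bounds $|\widehat{\mathcal N}-\mathcal N|$ on the cube.

**Scope.** The polytope $\Omega$ may come from any convex analysis of the real network, or may be its exact convex hull. The freedom in $\rho_i$ lets the analysis ignore clamps that never act. The default $z_i$ gives differential bounds that are affine in $t_i$. Taking $\kappa_i'=0$ and $\kappa_i$ equal to the slope of the strip gives the plain transformer of Debbas et al. with shared inputs.

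The definition does not cover splitting or multi-neuron constraints on the quantized network. It also excludes constraints in several different planes for the same quantized neuron.

### Comparator Circuits

A comparator circuit has a fixed set of wires, each initialized to $0$, $1$, $x_j$ or $1-x_j$. A gate replaces the values on two wires by their AND and OR. Inputs may be repeated, but computed values cannot be copied. The *size* is the number of wires plus the number of gates. The *depth* is the number of rounds of gates on disjoint pairs. We extend gates to $[0,1]$ by
$$(u,v)\mapsto\big(\max(u+v-1,0),\ \min(u+v,1)\big).\tag{1}$$

We write $\mathsf{CC}/\mathrm{poly}$ for the families of Boolean functions with polynomial-size comparator circuits. The uniform class $\mathsf{CC}$ lies between $\mathsf{NL}$ and $\mathsf P$, has stable marriage as a complete problem, and is conjectured to be smaller than $\mathsf P$ (Mayr and Subramanian 1992; Cook, Filmus, and Lê 2014).

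## Abstract Transformers for One-Sided Errors

Constraints are most useful when the sign of the incoming error is known. Consider a neuron whose quantized pre-activation never exceeds $4-\delta$, with the default $z$.

**Case 1** (both pre-activations are always nonnegative). Take $\rho_i(y)=\delta\lfloor y/\delta\rceil$ and
$$t-\delta/2\le z\le t+\delta/2 .$$

**Case 2** ($\alpha\ge0$). Take $\rho_i(y)=\mathrm{ReLU}(\delta\lfloor y/\delta\rceil)$ and
$$-\delta/2\le z\le t+\delta/2 .$$

**Case 3** ($\beta\le0$). Take the same $\rho_i$ as in Case 2 and
$$t-\delta/2\le z\le\delta/2 .$$

Condition (V) holds because ReLU is nondecreasing and $1$-Lipschitz. In Cases 2 and 3 the lines are not parallel.

Now implement gate (1) by $A=\mathrm{ReLU}(u+v-1)$ and $S=\mathrm{ReLU}(u+v)$, with outputs $A$ and $S-A$. If the incoming errors are nonnegative, the constraints show that the gate divides their sum between its outputs, up to rounding. It does not amplify them. We keep all errors nonnegative by choosing a few weights that round upward.

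**Proposition 1 (Certified comparator circuits).** *Consider a comparator circuit with $m$ wires, depth $D$ and $K=2^k$ designated wires. For every $Q\ge5$, there is a layered network with $O(m(D+1))$ neurons that computes the mean of the designated wires exactly on $[0,1]^d$ and has a constrained certificate of error at most*
$$\big((3D+2)\,m/K+k+1\big)\,\delta .$$

The complete construction is in Appendix A. The bound depends on the number of wires *per output*. Computing many copies of a function together can therefore save bits.

## Flow Representations of Certified Networks

For the converse, we extract a network with a conservation law from an arbitrary certificate.

**Flow networks.** A flow network has sources $V_j=M_jx_j$, with $M_j\ge0$ for $j\le d$, and further nodes
$$V_k=\mathrm{const}+\sum_{j<k}\Gamma_{kj}(V_j).$$
The functions $\Gamma_{kj}$ are Lipschitz and satisfy $\sum_k|\Gamma_{kj}'|\le1$ almost everywhere, for each $j$. One node is the output. The *mass* is $\sum_jM_j$.

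**Contractive networks.** A contractive network has inputs $v_j=x_j$ and internal nodes
$$y_i=\mathrm{const}+\sum_{j<i}A_{ij}v_j,\qquad v_i=\phi_i(y_i),$$
where $\sum_j|A_{ij}|\le1$ and each $\phi_i$ is $1$-Lipschitz. Its output is the last $y_i$.

**Proposition 2 (Flow representation).** *Suppose that $\mathcal N$ has $n$ neurons and a constrained certificate, and let $W=W_o$.*

1. *Some flow network with at most $d+(n+2)^2$ nodes and mass at most $2W/\delta$ is within $W/2$ of $\mathcal N$ on the cube.*
2. *If the certificate is plain, there are a contractive network $G$ and a constant $c_0$ with $|\mathcal N-c_0-(W/\delta)G|\le W/2$ on the cube.*

The proof is in Appendix B. The difficulty is that a certified network may contain very sensitive computations whose amplitude is below the error bounds. Removing them one at a time would lose accuracy at every neuron. We instead split each activation into two parts. The first has slopes between those of a lower and an upper line, and needs only a one-sided estimate of its argument. The second can be smoothed within the smallest gap between the lines. Linear programming duality then assembles these parts without any loss in depth.

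## Certified Bit-Width

We say that $\mathcal N$ *represents* $f:\{0,1\}^d\to\{0,1\}$ if $|\mathcal N-f|\le1/8$ on $\{0,1\}^d$. Certificates always concern the whole cube.

### Networks of Polynomial Size

**Theorem 1 (Constrained zonotopes and comparator circuits).**

1. *If $f$ has a comparator circuit of size $s$, then it is represented by a layered network with $O(s^2)$ neurons and a constrained certificate of error at most $1/8$, at bit-width $2\log_2s+O(1)$.*
2. *Suppose that $\mathcal N$ has $n$ neurons and a constrained certificate of error $\varepsilon$ at bit-width $Q$. Then a comparator circuit of size $\mathrm{poly}(n,d,2^Q)$ approximates $\mathcal N$ within $2\varepsilon$ on $[0,1]^d\cap\delta\mathbb Z^d$. It reads the bits of $x$, and its answer is a fixed affine function of the number of ones on designated wires.*

*Consequently, a family $(f_d)$ is represented by polynomial-size networks with constrained certificates of error at most $1/8$ at $O(\log d)$ bits if and only if it belongs to $\mathsf{CC}/\mathrm{poly}$.*

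The proof is in Appendix C.

**Remark.** This restriction comes from verification alone. Given any Boolean circuit, move its negations to the inputs and implement its gates by
$$\max(u,v)=\mathrm{ReLU}(u)+\mathrm{ReLU}(v-u),\qquad \min(u,v)=\mathrm{ReLU}(u)-\mathrm{ReLU}(u-v).\tag{2}$$
The resulting network is $1$-Lipschitz in the maximum norm, and it computes exactly on rounded inputs. Its true quantization error is at most $1/16$ at five bits. Unless $\mathsf P/\mathrm{poly}=\mathsf{CC}/\mathrm{poly}$, some of these networks have no polynomial-size replacement with a constrained certificate of error $1/8$ at $O(\log d)$ bits.

### Networks of Unrestricted Size

Let $F:[0,1]^d\to[0,1]$ be $1$-Lipschitz in the maximum norm. Consider the least $Q$ at which some network is within $\varepsilon$ of $F$ on the cube and has a constrained certificate of error at most $\varepsilon$. Let $Q_{\rm con}(d,\varepsilon)$ be the maximum of this quantity over $F$. Define $Q_{\rm plain}(d,\varepsilon)$ in the same way for plain certificates.

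**Theorem 2 (Optimal bit-widths).** *For $d\ge1$ and $0<\varepsilon\le1/8$, with absolute implied constants,*
$$Q_{\rm con}(d,\varepsilon)=\Theta\big(\log(d/\varepsilon)\big),\qquad Q_{\rm plain}(d,\varepsilon)=\Theta\big(d\log(1/\varepsilon)\big).$$
*For representing Boolean functions with certificate error at most $1/8$:*

1. *With constrained certificates, $4\log_2d+O(1)$ bits suffice for every function. Every function that depends on all its variables needs at least $\log_2d$ bits.*
2. *With plain certificates, all but an $o(1)$ fraction of functions need at least $d/7-O(1)$ bits.*

The proof is in Appendix D. For comparison, $\log_2(1/\varepsilon)+O(1)$ bits suffice if only the true quantization error must be at most $\varepsilon$.

## Conclusion

Within Definition 1, allowing non-parallel bounds changes the required precision from linear to logarithmic in the dimension. Such bounds can prove that error is conserved as it moves between neurons. Comparator circuits describe what this permits at polynomial size.

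These results concern the best network for a given target. The networks in Theorem 2 are exponentially large, and we make no prediction for a particular trained network at eight bits. It remains open whether Theorem 1 extends to the full convex hull of $(a_i,h_i,\hat a_i,\hat h_i)$, and whether training for one-sided errors helps in practice.

## Appendix A. Certified Comparator Circuits: Complete Formulation

### Definitions

Each hidden layer contains eight constant neurons, with zero weights and bias $1$. Their lines are $L=U=0$. We take $\Omega$ to be the box of exact activation ranges, so these neurons have $h=\tilde h=1$ throughout the relaxation.

A *drift* is the expression
$$\Delta=\tfrac{3\delta}{4}\,(\text{sum of four constant neurons})-3\delta .$$
Its real value is $0$. Since $3\delta/4$ rounds to $\delta$, its quantized value is $\delta$.

Each wire is an affine expression in the current layer and contains one drift. Its *error* $\tau$ is the quantized expression evaluated at $\tilde h$, minus the real expression evaluated at $h$. A neuron that adds two wires uses disjoint sets of constant neurons for their drifts.

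All other weights below lie in $\{0,\pm1,1/2\}$. All biases are multiples of $\delta$ in $[-2,2-\delta]$, because $\delta\le1/8$. These parameters are quantized exactly.

*Proof of Proposition 1.* Between rounds we maintain two properties for every wire: $\tau\ge0$ throughout the relaxation, and the true quantized value lies in $[0,1+\delta]$.

**Step 1: Initialize.** Give each wire its own neuron, which computes its initial value, and add a drift. Case 1 gives $|z|\le\delta$, so $0\le\tau\le2\delta$. Both properties hold.

**Step 2: Apply a round of gates.** For a gate on $u,v$, create $S=\mathrm{ReLU}(u+v)$ and $A=\mathrm{ReLU}(u+v-1)$. Both neurons have $t=\tau_u+\tau_v\ge0$, and their quantized pre-activations are at most $2+2\delta$. Use Case 1 for $S$ and Case 2 for $A$. The new wires $A+\Delta$ and $S-A+\Delta$ have errors
$$z_A+\delta\ge0,\qquad z_S-z_A+\delta\ge0 .$$
These sum to $z_S+2\delta\le\tau_u+\tau_v+5\delta/2$.

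An idle wire $u$ becomes $\mathrm{ReLU}(u)+\Delta$. By Case 1, its error lies in $[0,\tau_u+3\delta/2]$.

**Step 3: Prevent overflow.** Replace every wire $u$ by $1-\mathrm{ReLU}(1-u)+\Delta$. This preserves its real value and makes its quantized value at most $1+\delta$. The new neuron has $t=-\tau_u\le0$ and quantized pre-activation at most $1$. By Case 3, the new error lies in $[0,\tau_u+3\delta/2]$. Both properties are restored.

**Step 4: Average.** Steps 2 and 3 increase the sum of all errors by at most $3m\delta$. After $D$ rounds, the errors are nonnegative and sum to at most $(3D+2)m\delta$.

Copy the designated wires to neurons, and average these by a binary tree with weights $1/2$. Case 1 applies in all $k+1$ layers. The output error therefore differs from the mean designated error by at most $(k+1)\delta/2$. This gives the stated bound. ∎

## Appendix B. Soundness of the Flow Representation

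### Definitions

The *slacks* of a neuron $j$ are the affine functions $U(t_j)-z_j$ and $z_j-L(t_j)$, called upper and lower respectively. We treat an input as a node with the constant lines $U=\delta/2$ and $L=-\delta/2$. The slopes of $L$ and $U$ are denoted by $\lambda_L$ and $\lambda_U$.

If $W_j=0$, then $\hat a_j(x)-a_j(x)$ is constant. Since $\hat a_j$ takes finitely many values and $a_j$ is continuous, $a_j$ is then constant on the cube. We interpret division by $W_j=0$ as giving $0$.

**Lemma 1 (Splitting an activation).** *Fix a neuron and omit its index. Let $L,U$ be a lower and an upper line, and let $c=\min_{[\alpha,\beta]}(U-L)$. There are a Lipschitz function $\phi:\mathbb R\to\mathbb R$ with slopes between $\lambda_L$ and $\lambda_U$, and a $(c/W)$-Lipschitz function $\psi:\mathbb R\to\mathbb R$, such that*
$$L(y-a)\le\phi(y)+\psi(y^\circ)-\chi(a)\le U(y-a)$$
*whenever $a\in[l,u]$, $y^\circ-a\in[\alpha,\beta]$ and $(U-L)(y-a)\ge c$.*

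*Proof.* By (V), $c\ge0$. Let $e\in\{\alpha,\beta\}$ be an endpoint where the minimum is attained. Define $\phi_0$ by clamping the derivative of $\chi$ to the interval between the two slopes, and put $g=\chi-\phi_0$. The derivative of $g$ is monotone, so $g$ is convex or concave.

**Step 1: Bound the variation of $g$.** Assume $W>0$. Let $a,a'\in[l,u]$ satisfy $|a-a'|\le W$. Choose $y$ so that $t=y-a$ and $t'=y-a'$ both lie in $[\alpha,\beta]$ and one of them equals $e$. Subtracting two instances of (V) gives
$$\chi(a')-\chi(a)\le U(t)-L(t')\le c+\max\{\lambda_L(a'-a),\ \lambda_U(a'-a)\}.$$
Where $g'>0$, the function $\phi_0$ has the larger slope. Where $g'<0$, it has the smaller one. Thus $g$ changes by at most $c$ on any subinterval of $[l,u]$ of length at most $W$ on which it is strictly monotone.

The function $g$ has at most one increasing and one decreasing part. Its oscillation on every subinterval of length at most $W$ is therefore at most $c$. The slope of a longer chord lies between the chord slopes on its first and last subintervals of length $W$. Hence
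$$|g(a)-g(a')|\le\frac cW\max(W,|a-a'|)\qquad\text{for all }a,a'\in[l,u].\tag{3}$$

**Step 2: Smooth $g$.** Adapting the extension formula of McShane (1934), define
$$\psi(y)=\inf_{a'\in[l,u]}\Big[g(a')+\frac cW\max\Big(\frac W2,\ \Big|y-\frac{\alpha+\beta}2-a'\Big|\Big)\Big].$$
This function is $(c/W)$-Lipschitz. Suppose that $y^\circ-a\in[\alpha,\beta]$. Taking $a'=a$ gives $\psi(y^\circ)\le g(a)+c/2$. For any $a'$, the inner maximum is at least $\max(W,|a-a'|)-W/2$. By (3), $\psi(y^\circ)\ge g(a)-c/2$.

If $W=0$, then $l=u$, and the constant $\psi=g(l)$ satisfies the same bounds.

**Step 3: Combine the parts.** Put $\phi(y)=\phi_0(y-e)+\frac12(L(e)+U(e))$ and $t=y-a$. Then
$$\phi(y)+\psi(y^\circ)-\chi(a)\ \in\ \phi_0(a+t-e)-\phi_0(a)+[L(e),U(e)].$$
The hypothesis $(U-L)(t)\ge c$ says that $\lambda_L(t-e)\le\lambda_U(t-e)$. The increment of $\phi_0$ lies between these two numbers, which proves the claim. ∎

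*Proof of Proposition 2.* For each non-input node $k$, put $s_k^+=t_k-\alpha_k$ and $s_k^-=\beta_k-t_k$. Both are nonnegative on the nonempty polyhedron $\mathcal P_k$. By the affine Farkas lemma, there are identities in $(h,\tilde h)$ of the form
$$s_k^\pm=(\text{nonnegative combination of slacks of nodes }j<k)+\omega_k^\pm(h),\tag{4}$$
where $\omega_k^\pm$ is affine and nonnegative on $\Omega$. Fix these identities.

**Step 1: Decompose each width.** Fix a non-input node $i$. Begin with $W_i=s_i^++s_i^-$, set $p_{ii}^\pm=1$, and expand both terms by (4). Keep all terms separate, and process the nodes $j=i-1,\dots,1$.

When $j$ is reached, the constant $W_i$ is written as a sum of constants, functions of $h$, and multiples of slacks of nodes up to $j$. The variable $\tilde h_j$ occurs only in the slacks of $j$. Its coefficient must vanish, so the upper and lower slacks of $j$ have equal total weight. After splitting terms if necessary, we can match them into finitely many *pairs*
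$$\gamma\,(U(t_j)-z_j),\qquad\gamma\,(z_j-L(t_j)),\qquad\gamma>0 .$$
With $c$ as in Lemma 1, such a pair sums to
$$\gamma c+\gamma\,|\lambda_U-\lambda_L|\,s_j^\pm ,\tag{5}$$
where the sign is that of $\lambda_U-\lambda_L$. For an input, $c=\delta$ and the second term is absent.

Let $c_{ij}$ be the sum of $\gamma c$ over the pairs at $j$. Let $p_{ij}^\pm$ be the total coefficient of $s_j^\pm$ in (5). Expand each nonzero term $p_{ij}^\pm s_j^\pm$ by (4), and continue. At the end we obtain
$$W_i=\sum_{j<i}c_{ij}+\sum_{d<k\le i}\sum_\pm p_{ik}^\pm\,\omega_k^\pm(h),\qquad\text{and hence}\qquad\sum_{j<i}c_{ij}\le W_i .\tag{6}$$

**Step 2: Evaluate the decomposition.** Fix $x$, and let $h=h(x)$. By induction on $i$, we construct numbers $y_i$ with
$$y_i-a_i\in[\alpha_i,\beta_i].\tag{7}$$
For a given $i$, we run through the nodes in increasing order. Whenever $p_{ik}^\pm>0$, we construct a number $y_{ik}^\pm$ and evaluate $s_k^\pm$ with $\tilde a_k$ replaced by that number. The other terms of Step 1 are evaluated as follows.

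- For a pair at an input $j$, replace $\tilde h_j$ by $x_j$.
- For a pair at a neuron $j$, take $\phi,\psi$ from Lemma 1. Replace $(\tilde a_j,\tilde h_j)$ by $(y,\ \phi(y)+\psi(y_j))$. Here $y=y_{ij}^\pm$, with the sign from (5), or $y=0$ if the lines are parallel.

We define $y_{ik}^\pm$ by requiring the expansion of $p_{ik}^\pm s_k^\pm$ to hold for these evaluated terms. That expansion involves only pairs at earlier nodes.

All evaluated terms are nonnegative. This is immediate for inputs and for the functions $\omega_k^\pm$. It passes to $s_k^\pm$ by (4). It then passes to the pairs at $k$ by Lemma 1, whose hypotheses follow from (5) and from (7) for $k<i$.

The evaluated terms satisfy both (4) and (5). Repeating Step 1 with these values, and using (6), gives
$$(y_{ii}^+-a_i-\alpha_i)+(\beta_i-y_{ii}^-+a_i)=W_i .$$
Thus $y_{ii}^+=y_{ii}^-$. Call this number $y_i$. Both summands are nonnegative, so (7) holds. In particular, $y_o-(\alpha_o+\beta_o)/2$ is within $W/2$ of $\mathcal N(x)$.

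**Step 3: Identify the dependencies.** Our substitutions leave the coefficients of $h$ unchanged, and these coefficients agree on the two sides of (4). They therefore cancel in the equation defining $y_{ik}^\pm$. It follows that $\pm p_{ik}^\pm y_{ik}^\pm$ is a constant plus the contributions of the slacks in its expansion. An input slack contributes $\pm\gamma x_j$. The upper and lower slacks of a neuron pair contribute, respectively,
$$\gamma\big(\lambda_Uy-\phi(y)-\psi(y_{jj}^+)\big),\qquad\gamma\big(\phi(y)-\lambda_Ly+\psi(y_{jj}^-)\big).\tag{8}$$
Here we have used $y_j=y_{jj}^+=y_{jj}^-$.

**Step 4: Normalize.** Put $\nu_o=1$. For neurons, in decreasing order, put
$$\nu_j=\sum_{i>j}\nu_ic_{ij}/W_j .$$
Take the quantities $\nu_ip_{ik}^\pm y_{ik}^\pm$ with $\nu_ip_{ik}^\pm>0$ as flow nodes. There are at most $(n+2)^2$ of them. We check the derivative condition.

For $j<i$, the two expressions in (8) have total absolute derivative $\gamma|\lambda_U-\lambda_L|$ in $y$. After scaling by $\nu_i$ and summing over pairs, the total for $y_{ij}^\pm$ is $\nu_ip_{ij}^\pm$. For each of $y_{jj}^+$ and $y_{jj}^-$, the total is at most $\sum_i\nu_ic_{ij}/W_j=\nu_j$. In each case the total is at most the scale of the node, as required. In particular, nothing depends on an omitted node.

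An input $x_j$ occurs with total absolute coefficient at most $M_j=(2/\delta)\sum_i\nu_ic_{ij}$. By (6),
$$\sum_i\sum_{j<i}\nu_ic_{ij}\le\sum_i\nu_iW_i\le W+\sum_{j\text{ neuron}}\ \sum_{i>j}\nu_ic_{ij}.$$
Cancelling the neuron terms gives $\sum_jM_j\le2W/\delta$. This proves part 1.

**Step 5: Specialize to plain certificates.** Each neuron $j$ now has a single gap $c_j$ and a single function $\psi_j$. For an input, put $c_j=\delta$ and $\psi_j=x_j$. The expressions (8) no longer depend on $y$. Averaging the equations for $y_{ii}^+$ and $y_{ii}^-$ gives
$$y_i=\mathrm{const}+\sum_{j<i}G_{ij}\psi_j,\qquad|G_{ij}|\,c_j\le c_{ij}.$$
If $c_j=0$ or $W_j=0$, then $\psi_j$ is constant and neuron $j$ can be removed. Otherwise, $v_j=\delta\psi_j/c_j$ is a $1$-Lipschitz function of $\delta y_j/W_j$. For inputs, $v_j=x_j$. The coefficient of $v_j$ in $\delta y_i/W_i$ is $G_{ij}c_j/W_i$, and by (6) these coefficients have absolute sum at most $1$. This is a contractive network, which proves part 2 when $W>0$. If $W=0$, then $\mathcal N$ is constant. ∎

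## Appendix C. Equivalence with Comparator Circuits

**Lemma 2 (Stability of flows).** *Adding a perturbation $e_k$ at each node of a flow network changes its output by at most $\sum_k|e_k|$.*

*Proof.* The changes $\Delta_k$ satisfy $\Delta_k=e_k+\sum_{j<k}S_{kj}\Delta_j$, where the difference quotients obey $\sum_k|S_{kj}|\le1$. Consider a walk that moves from $j$ to $k$ with probability $|S_{kj}|$ and otherwise stops. It visits each node at most once. The coefficient of $e_j$ in the output change is bounded in absolute value by the probability that the walk from $j$ visits the output. ∎

*Proof of Theorem 1.* For part 1, apply Proposition 1 with $K=1$ and $m,D\le s$. The certificate error is at most $6s^2\delta$.

For part 2, we have $W\le2\varepsilon$, and we may assume $W>0$. Take the flow network of Proposition 2, with $J\le d+(n+2)^2$ nodes, and put
$$\theta=\frac{W}{2(4J^2+dQ)} .$$
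We represent each node by a bundle of wires. Its represented value is a fixed offset plus $\theta$ times the number of ones. For now, we also allow a wire to be negated.

**Step 1: Represent the sources.** Write $x_j=\sum_{r=0}^{Q-2}2^{-r}x_{jr}$ in binary. Create $\lfloor M_j2^{-r}/\theta\rfloor$ wires carrying $x_{jr}$. The total error is at most $dQ\theta$. The number of wires is
$$m\le\frac{2W}{\delta\theta}=O\big((J^2+dQ)2^Q\big).$$

**Step 2: Distribute each bundle.** Process the nodes in order. At node $j$, with offset $v$, sort the bundle using at most $m^2$ comparators. Its $r$th wire now indicates whether the bundle contains at least $r$ ones. The increments
$$\eta_k(r)=\big(\Gamma_{kj}(v+r\theta)-\Gamma_{kj}(v+(r-1)\theta)\big)/\theta$$
satisfy $\sum_k|\eta_k(r)|\le1$. Regard their positive parts, their negative parts and the remainder as shares of wire $r$. These shares are owed to the recipients $(k,+)$, $(k,-)$ and a discard pile. There are at most $2J$ recipients.

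We assign whole wires greedily, as in the chairman assignment problem (Tijdeman 1980). For $r=1,2,\dots$, add the shares to the recipients' balances, give wire $r$ to a recipient of largest balance, and subtract $1$ from that balance. The largest balance is positive before the subtraction. Thus, after every step, all balances exceed $-1$ and sum to zero. Their absolute values sum to at most $4J$. The assignment does not depend on $x$.

A wire assigned to $(k,+)$ joins bundle $k$. A wire assigned to $(k,-)$ is negated and joins bundle $k$, whose offset decreases by $\theta$. We also add $\Gamma_{kj}(v)$ to that offset, which initially equals the constant term of node $k$. For every possible number of ones, this represents all contributions of node $j$ with total error at most $4J\theta$. The output node has no successors, and we keep its bundle.

**Step 3: Bound the error and size.** By Lemma 2, the output bundle is within $(4J^2+dQ)\theta=W/2$ of the flow output. It is therefore within $W\le2\varepsilon$ of $\mathcal N(x)$.

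To remove negations, carry each wire together with its complement. Duplicate every gate on the complements with its two outputs exchanged. A negation then only exchanges two names. The resulting size is $O(Jm^2)$, which proves part 2.

Finally, suppose that $\mathcal N$ represents $f$ and $\varepsilon\le1/8$. The circuit's answer is within $3/8$ of $f$ on Boolean inputs. After the output bundle is sorted, one fixed wire computes $f$, unless $f$ is constant. Together with part 1, this proves the equivalence. ∎

## Appendix D. Optimality of the Bit-Width Bounds

The first lemma is a version of the interpolation construction of Cook and Mertz (2024). We include a proof with the parameters that we need.

**Lemma 3 (Many copies of a function).** *For every $b\ge1$, there is a power of two $K=2^{O(b\log(2b))}$ with the following property. Every $f:\{0,1\}^b\to\{0,1\}$ is computed on $K$ wires of a comparator circuit with $O(b^2K)$ wires and depth $O(b^2)$.*

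*Proof.* Choose a power of two $q$ with $b+1<q\le2b+2$. Let $g$ be the multilinear extension of $f$ over $\mathbb F_q$, and let $\pi:\mathbb F_q\to\mathbb F_2$ be additive with $\pi(1)=1$. For each $\tau\in\mathbb F_q^b$, the polynomial $c\mapsto g(x+c\tau)$ has degree less than $q-1$, so its values sum to zero. Hence
$$f(x)=\sum_{c\ne0}\pi\big(g(x+c\tau)\big).$$

Consider a machine with state $(\tau,s)\in\mathbb F_q^b\times\mathbb F_2$. For each $c\ne0$, it multiplies $\tau$ by $c$, adds $x$ to $\tau$ one coordinate at a time, and adds $\pi(g(\tau))$ to $s$. It then adds $x$ again and divides $\tau$ by $c$. Every step permutes the states. The overall effect is $(\tau,s)\mapsto(\tau,s+f(x))$, and only $2b(q-1)$ steps read an input bit.

Use one wire per state, initialized to $1$ exactly when $s=0$. Steps that read no input rename the wires. For a step that reads $x_j$, compare each state wire $u$ with a fresh copy of $x_j$ to obtain $u\wedge x_j$ and $u\vee x_j$. Compare the latter with a fresh copy of $\neg x_j$ to obtain $u\wedge\neg x_j$. A third round takes the OR of the two wires leading to each new state.

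At the end, all $K=q^b$ wires with $s=1$ carry $f(x)$. ∎

The second lemma limits contractive networks. We reduce their depth and then use the exponential-moment argument of Golowich, Rakhlin, and Shamir (2018).

**Lemma 4 (Few sign patterns).** *Let $X\subset[0,1]^d$ be finite and let $0<\gamma\le1$. For uniformly random $\sigma\in\{\pm1\}^X$, the probability that some contractive network $G$ satisfies $\sigma_xG(x)\ge\gamma$ on $X$ is at most*
$$4d\,\exp\big(O(\gamma^{-5})-\gamma^2|X|/32\big).$$

*Proof.* Put $\theta=\gamma/10$ and $T=\lceil\theta^{-2}\rceil$, and fix a contractive network $G$.

**Step 1: Smooth the nearly linear nodes.** Propagate intervals from the cube. Let $I_i$ be the interval obtained for $y_i$, and put $m_i=|I_i|-|\phi_i(I_i)|\ge0$. By changing the signs of $\phi_i$ and its outgoing weights, we may assume that a maximizer of $\phi_i$ on $I_i$ lies weakly to the right of a minimizer. These points are at least $|\phi_i(I_i)|$ apart. The net increase of $\phi_i$ across $I_i$ is therefore at least $|I_i|-2m_i$.

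Extend $\phi_i$ outside $I_i$ with slope $1$. Then $\phi_i(y)=y-\zeta_i(y)$, where $\zeta_i$ is nondecreasing and has total increase at most $2m_i$.

If $m_i<\theta$, replace $\zeta_i$ by its centered moving average $\bar\zeta_i$ over windows of length $\theta$. The slopes of $\bar\zeta_i$ lie in $[0,2m_i/\theta]$. The difference $\zeta_i(y)-\bar\zeta_i(y')$ has absolute value at most $2\theta$. When $|y-y'|\ge\theta/2$, it is zero or has the sign of $y-y'$. Consequently,
$$|y-y'|\le3\theta\quad\Longrightarrow\quad\big|(y-\zeta_i(y))-(y'-\bar\zeta_i(y'))\big|\le3\theta .$$
By induction, all these replacements together change each node by at most $3\theta$.

**Step 2: Shorten the paths.** Let $\pi_i=\min(1,m_i/\theta)$. Up to a constant, the new activation is $(1-\pi_i)y+\pi_i\phi_i^*(y)$ for a $1$-Lipschitz function $\phi_i^*$.

Consider a walk that moves from $k$ to $j$ with probability $|A_{kj}|$. It stops at an input or with the remaining probability. We have
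$$|I_k|=\sum_{j\text{ input}}|A_{kj}|+\sum_{j\text{ internal}}|A_{kj}|\,(|I_j|-m_j).$$
Unrolling this identity shows that the expected sum of $m_j$ over internal nodes visited after the start is at most $1$. Mark each such node independently with probability $\pi_j$. The expected number of marks is at most $1/\theta$.

Substitute all linear parts $(1-\pi_j)y_j$ into later nodes. This gives a network with activations $\phi_j^*$ and the same pre-activations. Its weight from $j$ to $i$ is at most, in absolute value, the probability that $j$ is the first marked node or input on the walk from $i$. The network is therefore contractive.

Let $B$ be its matrix of absolute weights between internal nodes. Then $\sum_{r\ge1}B^r\mathbf 1\le\theta^{-1}\mathbf 1$. The terms are nonincreasing in $r$, so $B^T\mathbf 1\le\theta\mathbf 1$.

**Step 3: Discretize the activations.** Subtract from every node its value at $x=0$. The biases disappear, the activations vanish at zero, and all values lie in $[-1,1]$.

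Let $\Phi$ be the set of continuous functions on $[-1,1]$ that vanish at zero and have slope $\pm1$ on each cell of a grid of mesh $\theta/(2T)$. This family contains $\pm\mathrm{id}$, is closed under negation, and has $\log|\Phi|=O(T/\theta)$. It approximates every activation within $\theta/T$. Define
$$\mathcal G_0=\mathrm{conv}\{\pm x_j\},\qquad\mathcal G_{r+1}=\mathrm{conv}\{\phi\circ g:\phi\in\Phi,\ g\in\mathcal G_r\}.$$
Start each pre-activation at its input contribution, and iterate the network equations $T$ times with activations from $\Phi$. The resulting output belongs to $\mathcal G_T$. Truncation and discretization each cost at most $\theta$. Thus $G$ is within $5\theta=\gamma/2$ of $c+g$, for some constant $c$ and some $g\in\mathcal G_T$.

**Step 4: Count.** Put $Z_r=\sup_{g\in\mathcal G_r}\sum_x\sigma_xg(x)$. We use the contraction inequality (Ledoux and Talagrand 1991, inequality (4.20)): for convex nondecreasing $\Psi$ and $1$-Lipschitz $\phi$ with $\phi(0)=0$,
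$$\mathbb E\,\Psi\Big(\sup_g\sum_x\sigma_x\phi(g(x))\Big)\le\mathbb E\,\Psi\Big(\sup_g\sum_x\sigma_xg(x)\Big).$$
Summing over $\phi\in\Phi$ at each level gives, for $\lambda>0$,
$$\mathbb Ee^{\lambda Z_T}\le|\Phi|^T\,\mathbb Ee^{\lambda Z_0}\le2d\,|\Phi|^Te^{\lambda^2|X|/2}.$$

Suppose that $\sigma_xG(x)\ge\gamma$ on $X$. If $\sigma$ is nonconstant, then $|c|\le1$ in Step 3, and hence
$$Z_T+\Big|\sum_x\sigma_x\Big|\ge\gamma|X|/2 .$$
This inequality also holds for constant $\sigma$. One of the two summands is at least $\gamma|X|/4$. Markov's inequality with $\lambda=\gamma/4$ bounds the probability by $(2d|\Phi|^T+2)e^{-\gamma^2|X|/32}$. Since $T\log|\Phi|=O(\gamma^{-5})$, the lemma follows. ∎

*Proof of Theorem 2.*

**Step 1: Constrained upper bound.** For a Boolean function, Lemma 3 and Proposition 1 give certificate error $O(d^4)\delta$. Thus $4\log_2d+O(1)$ bits suffice.

For a Lipschitz function $F$, let $R$ and $S$ be the least powers of two with $R\ge4/\varepsilon$ and $S\ge2d/\varepsilon$. For each shift $s\in\{0,\dots,S-1\}$, define $b=dR$ ramps
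$$\xi^s_{jr}(x)=\mathrm{clamp}(RSx_j-rS-s,\,0,\,1),\qquad1\le j\le d,\quad0\le r<R .$$
Applied to two copies of $\mathrm{clamp}(y,0,1)$, gate (1) produces $\mathrm{clamp}(2y-1,0,1)$ and $\mathrm{clamp}(2y,0,1)$. Each ramp is therefore computed from $RS$ copies of $x_j$ in depth $\log_2(RS)$. Its complement is computed in the same way from $1-x_j$.

For each $j$, at most one pair $(r,s)$ gives a value outside $\{0,1\}$. Hence $\xi^s(x)$ is Boolean for all but at most $d$ shifts. Two inputs with the same Boolean vector $\xi^s$ are at distance at most $1/R$.

For each shift and each Boolean vector that it attains, choose a representative input $x^*$. For $1\le k\le R$, let $f_{s,k}$ take the value $1$ on that vector exactly when $F(x^*)\ge k/R$. Define $f_{s,k}$ arbitrarily on the other vectors. Whenever $\xi^s(x)$ is Boolean, the mean of $f_{s,k}(\xi^s(x))$ over $k$ is within $2/R$ of $F(x)$.

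Apply Lemma 3 to all $RS$ functions $f_{s,k}$. Supply each input wire with its own ramp circuit. All wire values remain in $[0,1]$, so the mean of all designated wires is within $2/R+d/S\le\varepsilon$ of $F$.

The depth, the number of wires per designated wire, and the logarithm of the number of designated wires are all polynomial in $d/\varepsilon$. Proposition 1 gives certificate error $\mathrm{poly}(d/\varepsilon)\,\delta$. Thus $Q=O(\log(d/\varepsilon))$ suffices.

**Step 2: Constrained lower bound.** Let $f$ depend on all $d$ variables. Suppose that $\mathcal N$ is within $\varepsilon$ of $f$ on $\{0,1\}^d$ and has certificate error at most $\varepsilon$. The flow network of Proposition 2 is within $2\varepsilon\le1/4$ of $f$ there. For each $j$, some flip of $x_j$ changes its output by at least $1/2$. Lemma 2 gives $M_j\ge1/2$, so
$$d/2\le2W/\delta\le\varepsilon2^Q .$$
Hence $Q\ge\log_2(d/\varepsilon)-1$. Distinct vertices are at distance $1$, so $f$ extends to a $1$-Lipschitz function with values in $[0,1]$. This proves both constrained lower bounds.

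**Step 3: Plain upper bound.** Let $R$ be the least power of two with $R\ge2/\varepsilon$. At each point $p$ of the grid of spacing $1/R$, choose a multiple $F_p\in[0,1)$ of $1/R$ with $F(p)-1/R\le F_p\le F(p)$. The function
$$\mathcal N(x)=\max_p\ \min_{j,\pm}\ \mathrm{ReLU}\big(F_p\pm(x_j-p_j)\big)$$
lies between $F(x)-2/R$ and $F(x)$. Using (2) in balanced trees gives a layered network of depth $O(d\log R)$. Its activations lie in $[0,2]$, and each neuron has at most four nonzero weights, all equal to $\pm1$.

If $\delta\le1/R$, all parameters are quantized exactly. The horizontal lines
$$|z_i|\le\max(|\alpha_i|,|\beta_i|)+\delta/2$$
form a plain certificate of error $2^{O(d\log R)}\delta$. Thus $Q=O(d\log(1/\varepsilon))$ suffices.

This network is also $1$-Lipschitz and computes exactly on rounded inputs. Its true error is at most $\delta/2$, which proves the comparison stated after Theorem 2.

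**Step 4: Plain lower bound.** Let $X=[0,1]^d\cap8\varepsilon\mathbb Z^d$. Then $|X|=k^d$, where $k=\lfloor1/(8\varepsilon)\rfloor+1\ge2$. For every $\sigma\in\{\pm1\}^X$, the values $4\varepsilon(1+\sigma_x)$ extend to a $1$-Lipschitz function $F_\sigma:[0,1]^d\to[0,1]$.

Suppose that $\mathcal N$ is within $\varepsilon$ of $F_\sigma$ on $X$ and has a plain certificate of error at most $\varepsilon$. Since $W\le2\varepsilon$, Proposition 2 gives
$$\sigma_x\big(c_0-4\varepsilon+(W/\delta)G(x)\big)\ge2\varepsilon\qquad\text{for }x\in X .$$
If $W>0$, changing the output bias of $G$ gives a contractive network with $\sigma_xG(x)\ge\delta$ on $X$. If $W=0$, then $\sigma$ is constant, and a constant network has this property.

Put $\gamma=C|X|^{-1/7}$ for a sufficiently large absolute constant $C$. If $\gamma\le1$, Lemma 4 and $|X|\ge2^d$ show that at most a fraction $\exp(-|X|^{5/7})$ of sign vectors admit margin $\gamma$. Every other sign vector requires $\delta<\gamma$. If $\gamma>1$, this inequality holds trivially. In both cases,
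$$Q\ge\frac d7\log_2k-O(1).$$
Since $\log k=\Theta(\log(1/\varepsilon))$ and $Q\ge5$, this proves the lower bound on $Q_{\rm plain}$. For $\varepsilon=1/8$, the set $X$ is $\{0,1\}^d$, and the restrictions of the functions $F_\sigma$ are exactly the Boolean functions. This proves the last assertion of the theorem. ∎
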